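# Threshold Nets for Functions of Majorities

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper determines the growth exponent for the number of threshold neurons that one hidden layer needs in order to compute a fixed function of several majorities. For the exclusive-or of two majorities of $n$ bits, the example used by Sontag [13] to separate sigmoidal from threshold nets, this number has exact order $\log^2 n$. For any fixed Boolean function of threshold degree $d\ge2$, applied to majorities of disjoint blocks of $n$ bits, it is $(\log n)^{2\lfloor d/2\rfloor}$, up to a factor of order $\log^* n$. A parallel result holds for approximate interpolation. No restriction is placed on the weights. By contrast, each of these classification problems is solved by a number of sigmoids that does not depend on $n$.

### 1.1 Sigmoids versus Thresholds

Section 3 of [13] observes that four sigmoids implement
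$$\mathrm{XOR}\,(\mathrm{MAJ}(x_1,\dots,x_n),\mathrm{MAJ}(x'_1,\dots,x'_n)),$$
whereas no fixed number of Heavisides in one hidden layer does so for all $n$. The negative statement is proved by Maass, Schnitger and Sontag [8]. It leaves open how large the gap is, and we know of no published bound of the right order on either side. Later work found separations for other functions, at arbitrary depth; see [1], [5] and the recent paper [7]. For real inputs, the related fact that one hidden layer of Heavisides cannot represent every piecewise constant function exactly is treated in [4].

We settle the order of growth for this example, and then replace XOR by an arbitrary function. Only even powers of $\log n$ occur. Thus a third majority in the exclusive-or costs only a constant factor, while a fourth raises the exponent from two to four.

The methods have several precedents.

- Krause and Pudlák [6] converted threshold degree into circuit size, for circuits with parity gates at the bottom.
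- Sherstov [12] studied the threshold degree of functions of majorities by means of rational approximation. Our geometrically spaced weights recall Newman's construction [10] in that subject.
- Random restrictions combined with the Littlewood–Offord lemma were applied to threshold circuits by Kane and Williams [3]. There the aim is to make gates constant. Here many gates survive, and we show that the survivors are almost symmetric in each block.
- The three-variable case of the integral in Lemma 4.1 is the known area of the amoeba of a line; see Passare [11].

Section 2 states the main results and gives the elementary constructions. Section 3 proves the lower bound and Section 4 the upper bound. Section 5 shows that the factor $\log^* n$ cannot be removed from the basic approximation of Section 4, in three variables, if the coefficients keep one sign.

### 1.2 Basic Definitions

As in [13], a *$(k,\theta)$-net* is a function
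$$f(u)=w_0+\sum_{j=1}^k w_j\,\theta(v_j.u-\tau_j)$$
with arbitrary real parameters. We use the standard sigmoid $\sigma(u)=1/(1+e^{-u})$ and the Heaviside function $\mathcal H$, equal to $1$ for $u>0$ and to $0$ otherwise. A net *implements* a $\pm1$-valued function if it has the same strict sign as that function at every point.

Bits take the values $\pm1$, so that exclusive-or is the product, up to sign. Let $n$ be odd. An input $X$ consists of $m$ blocks of $n$ bits, and $s_i$ denotes the sum of the $i$th block. For $g:\{\pm1\}^m\to\mathbb R$, put
$$g_n(X):=g(\operatorname{sgn}s_1,\dots,\operatorname{sgn}s_m).$$
For $\varepsilon>0$ we define two integers:

- $k_n(g,\varepsilon)$ is the least $k$ for which some $(k,\mathcal H)$-net satisfies $|f(X)-g_n(X)|<\varepsilon$ for all inputs $X$.
- $d(g,\varepsilon)$ is the least degree of a real polynomial $p$ with $|p-g|<\varepsilon$ on $\{\pm1\}^m$.

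If $g$ takes the values $\pm1$, rescaling shows that $k_n(g,1)$ is the least number of Heavisides that implement $g_n$. Likewise, $d(g,1)$ is the *threshold degree* of $g$, the least degree of a polynomial having the sign of $g$. For the product of $m$ bits it equals $m$ [9].

The degree of a function on $\{\pm1\}^m$ is that of its multilinear expansion. Logarithms are natural unless marked, and $\log^* t$ is the number of applications of $\log$ needed to bring $t$ down to at most $1$.

## 2 Classification and Interpolation

**Theorem 1** *Let $g$ be the exclusive-or of two or of three bits. There are constants $c,C>0$ such that, for all large odd $n$,*
$$c\log^2 n\le k_n(g,1)\le C\log^2 n .$$
*For two bits, $8(\lceil\log_2 n\rceil+1)^2$ Heavisides suffice.*

**Theorem 2** *Fix $g:\{\pm1\}^m\to\mathbb R$ and $\varepsilon>0$, and let $d=d(g,\varepsilon)$. If $d\le1$, then $k_n(g,\varepsilon)\le m$. If $d\ge2$, there are $c,C>0$, depending only on $g$ and $\varepsilon$, such that for all large odd $n$,*
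$$c\,(\log n)^{2\lfloor d/2\rfloor}\ \le\ k_n(g,\varepsilon)\ \le\ C\,(\log n)^{2\lfloor d/2\rfloor}\log^* n .$$
*The lower bound remains valid if direct connections from the inputs to the output are allowed.*

The case $d\le1$ is immediate, since $\operatorname{sgn}s_i=2\mathcal H(s_i)-1$. Note the resulting gap: either $m$ neurons suffice for all $n$, or order $\log^2n$ are needed.

The tolerance matters as well. Two Heavisides implement the AND of two majorities. To fit its values $\pm1$ with error less than $1/2$ takes order $\log^2n$ of them at least, because then $d=2$.

For sigmoids, the usual device of letting one exponential dominate a sum gives the following.

**Lemma 2.1** For every $g:\{\pm1\}^m\to\{\pm1\}$ and every odd $n$, some $(2^m-1,\sigma)$-net implements $g_n$.

*Proof.* Consider
$$\sum_{y\in\{\pm1\}^m}g(y)\exp\Big(m\sum_i(y_i-1)s_i\Big).$$
The term with $y_i=\operatorname{sgn}s_i$ for all $i$ exceeds each other term in absolute value by a factor of at least $e^{2m}>2^m$. Hence the sum has the sign of $g_n$. The term $y=(1,\dots,1)$ is constant. In the others, replace $e^u$ by $e^B\sigma(u-B)$, which tends to $e^u$ as $B\to\infty$. There are finitely many inputs, so a large $B$ preserves all signs. ∎

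So three sigmoids suffice for the example in [13]. For the exclusive-or of $2j$ majorities, a fixed number of sigmoids does the work of order $\log^{2j}n$ Heavisides or more.

Our threshold nets are assembled from one building block. For odd $r\ge3$ and $t\in\mathbb R^r$, let
$$\Phi(t):=\sum_{y\in\{\pm1\}^r}y_1\cdots y_r\,\mathcal H(y.t). \tag{1}$$
This is a $(2^r,\mathcal H)$-net, and it is unchanged when $t$ is multiplied by a positive number. Reindexing the sum shows that it is odd in each variable, so
$$\Phi(t)=\operatorname{sgn}(t_1\cdots t_r)\,\Phi(|t_1|,\dots,|t_r|). \tag{2}$$

*Proof of the upper bounds in Theorem 1.* Take $r=3$. For positive arguments, $\Phi$ equals $-2$, $-1$ or $0$ according as the largest argument is less than, equal to, or greater than the sum of the other two. Let $J=\lceil\log_2n\rceil$ and
$$f:=-\sum_{a,b=-J}^{J}\Phi(2^as_1,2^bs_2,s_3).$$
By (2), every nonzero term of $f$ has the sign of $s_1s_2s_3$. Since $1\le|s_i|\le n$, for some $a,b$ both $2^a|s_1|$ and $2^b|s_2|$ lie in $(|s_3|/2,|s_3|]$. The corresponding term is nonzero, so $f$ implements the product of three majorities.

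For two majorities, put $s_3=1$. Then only $-J\le a,b\le0$ are needed. ∎

The lower bound in Theorem 1 is a case of the one in Theorem 2, to which we now turn.

## 3 The Lower Bound

Fix $d\ge2$, and let $r:=2\lfloor d/2\rfloor+1$ be the least odd integer not below $d$. In this section, constants depend only on $m$.

We shall embed the cube $\{\pm1\}^m$ at random among the inputs, so that $g_n$ restricts to $g$ while any given neuron is very likely to restrict to a function of degree less than $d$. We first record that a threshold function whose weights have random orders of magnitude seldom depends on many variables.

**Lemma 3.1** Let $b_0,\dots,b_m$ be real, and let $z_0,\dots,z_m$ be independent and uniform on $[0,L]$. The function
$$\psi(y_0,\dots,y_m):=\operatorname{sgn}\sum_{i=0}^m b_ie^{z_i}y_i$$
on $\{\pm1\}^{m+1}$ depends on $r$ or more of its variables with probability at most $CL^{-(r-1)}$, where $C$ does not depend on the $b_i$.

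*Proof.* Write $t_i=|b_i|e^{z_i}$, and let $t_{i_1}\ge\dots\ge t_{i_r}$ be the $r$ largest of these numbers. Suppose that $\psi$ depends on at least $r$ variables. Then $t_{i_r}>0$, and $\psi$ depends on some $y_p$ with $t_p\le t_{i_r}$. Changing $y_p$ moves the sum by $2t_p$, so for some $y$,
$$\Big|\sum_i b_ie^{z_i}y_i\Big|\le t_{i_r}.$$
Let $l\ge0$ be the integer with $e^{-l-1}<t_{i_r}/t_{i_1}\le e^{-l}$. We bound the probability for fixed $i_1,\dots,i_r$, $y$ and $l$.

Each of $\log t_{i_3},\dots,\log t_{i_r}$ is within $l+1$ of $\log t_{i_2}$. This has probability at most $((2l+2)/L)^{r-2}$.

Now condition on all the $z_i$ except $z_{i_1}$. The displayed inequality gives $|t_{i_1}-u|\le e^{-l}t_{i_1}$ for a fixed number $u$. If $l\ge1$, this confines $z_{i_1}$ to an interval of length
$$\log\frac{1+e^{-l}}{1-e^{-l}}\le3e^{-l}.$$
If $l=0$, the condition $|\log t_{i_1}-\log t_{i_2}|\le1$ confines it to an interval of length $2$.

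The probability is therefore at most $3e^{-l}(2l+2)^{r-2}L^{-(r-1)}$. Summing over $l$, over $y$ and over the indices gives the result. ∎

We next define the embedding. Let
$$M:=\lfloor((n-1)/2)^{1/7}\rfloor,\qquad K:=M^6,\qquad L:=\tfrac14\log M .$$
In each block, fix $K$ disjoint groups of $2M$ positions, numbered $1,\dots,K$. An odd number of positions is left over. Give these fixed values with sum $1$. Then make the following independent choices:

1. Pick $J$ uniformly from $\{1,\dots,K\}$.
2. In every block, fill each group other than group $J$ with a uniformly random string of sum $0$.
3. Pick $z_0,\dots,z_m$ uniformly from $[0,L]$, and put $S_i:=e^{3L+z_i-z_0}$ for $1\le i\le m$. Note that $\sqrt M\le S_i\le M$.

Given $y\in\{\pm1\}^m$, fill group $J$ of block $i$ with $M+y_i\lceil S_i\rceil$ entries $1$, followed by entries $-1$. Call the resulting input $\iota(y)$.

Block $i$ of $\iota(y)$ depends only on $y_i$, and its sum is $1+2y_i\lceil S_i\rceil$. Hence $g_n(\iota(y))=g(y)$.

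**Lemma 3.2** For every neuron $h(X)=\mathcal H(v.X-\tau)$ and all large $n$, the probability that $h\circ\iota$ has degree at least $d$ is at most $CL^{-(r-1)}$.

*Proof.* Let $D_j$ be the largest difference between two weights of $h$ that lie in the same block and in group $j$. Let $B$ be the contribution to $v.\iota(y)$ of all positions outside the groups numbered $J$, minus $\tau$. It depends neither on $y$ nor on the $z_i$. We claim that
$$\Pr\big[\,D_J>0\ \text{ and }\ |B|\le4mM^2D_J\,\big]\le C/M. \tag{3}$$

Renumber the groups so that $D_1\ge D_2\ge\cdots$, and condition on $J=j$, where $D_j>0$. For each $j'<j$, select two positions, in group $j'$ of one block, whose weights differ by $D_{j'}$. They receive opposite values with probability $M/(2M-1)\ge1/2$, independently for different $j'$. Let $Q$ be the number of selected pairs that do so.

Condition further on everything except the orientations of these $Q$ pairs. Then $B$ is a constant plus a sum of $Q$ numbers, each at least $D_j$, with independent fair signs. The Littlewood–Offord lemma of Erdős [2] says that such a sum lies in a given open interval of length $2D_j$ with probability at most
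$$2^{-Q}\binom{Q}{\lfloor Q/2\rfloor}\le(Q+1)^{-1/2}.$$
Since $Q$ is binomial, $\mathbb E\,(Q+1)^{-1}\le2/j$, and so $\mathbb E\,(Q+1)^{-1/2}\le\sqrt{2/j}$. The interval in (3) is covered by $CM^2$ open intervals of length $2D_j$. Averaging over $j$ gives the bound $CM^2/\sqrt K=C/M$, which proves (3).

Now fix choices 1 and 2 so that the event in (3) fails. Let $a_i$ be the first weight in group $J$ of block $i$, and let $W:=\max_i|a_i|$.

*Case 1: $W\le MD_J$.* The $2mM$ remaining positions have weights of absolute value at most $W+D_J\le2MD_J$. They contribute at most $4mM^2D_J$ in absolute value. Either $D_J=0$ or $|B|$ exceeds this amount, and in both cases $h\circ\iota$ is constant.

*Case 2: $W>MD_J$.* Put
$$\ell(y):=B+2\sum_{i=1}^m a_iS_iy_i .$$
Replacing the weights in each remaining group by $a_i$, and then $\lceil S_i\rceil$ by $S_i$, we obtain
$$|v.\iota(y)-\tau-\ell(y)|\le2m(MD_J+W)<4mW .$$
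Choose $i$ with $|a_i|=W$. Given all the $z$'s other than $z_i$, the density of $S_i$ is at most $1/(L\sqrt M)$. For each $y$, the inequality $|\ell(y)|\le4mW$ confines $S_i$ to an interval of length $4m$. So, outside an event of probability at most $C/\sqrt M$, we have for every $y$
$$h(\iota(y))=\tfrac12\big(1+\operatorname{sgn}\ell(y)\big)=\tfrac12\big(1+\psi(1,y_1,\dots,y_m)\big).$$
Here $\psi$ is the function in Lemma 3.1, with $b_0=B$ and $b_i=2a_ie^{3L}$.

The function $\psi$ is odd, so all its monomials have odd degree. If $\psi(1,y_1,\dots,y_m)$ has degree at least $d$, then $\psi$ has a monomial of degree at least $r$, and therefore depends on at least $r$ variables. By Lemma 3.1, this has probability at most $CL^{-(r-1)}$.

Finally, $M^{-1/2}=e^{-2L}$, so the exceptional probabilities are absorbed into the bound. ∎

*Proof of the lower bound in Theorem 2.* Let $f$ be a $(k,\mathcal H)$-net with $|f-g_n|<\varepsilon$, and suppose that $kCL^{-(r-1)}<1$. By Lemma 3.2, there is an embedding $\iota$ under which all $k$ neurons have degree less than $d$.

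Direct connections contribute a term of degree at most $1$, since each bit of $\iota(y)$ depends on at most one $y_i$. Thus $f\circ\iota$ has degree less than $d$ and is within $\varepsilon$ of $g$. This contradicts the definition of $d$.

Hence $k\ge L^{r-1}/C$. As $L\sim(\log n)/28$ and $r-1=2\lfloor d/2\rfloor$, the bound follows. ∎

## 4 Approximating Products of Signs

For the upper bound we approximate each monomial separately. Fix an odd $r\ge3$, and write $q:=r-1$.

**Theorem 3** *For each $\eta>0$ there is a constant $C_{r,\eta}$ with the following property. For every $L\ge2$ there is a $(k,\mathcal H)$-net $f$ on $\mathbb R^r$, with $k\le C_{r,\eta}L^{q}\log^*L$, such that*
$$|f(s)-\operatorname{sgn}(s_1\cdots s_r)|<\eta\qquad\text{whenever }1\le|s_i|\le e^L\text{ for all }i .$$

The net will be a sum of rescaled copies of $\Phi$. In logarithmic coordinates these become translates of one function, and their sum is a Riemann sum for its integral. The difficulty is that the support of this function has thin unbounded arms. We must keep too many arms from passing through any one point.

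We need two lemmas. Below, $|z|$ is the maximum norm on $\mathbb R^q$, cubes are parallel to the axes, and $C$ denotes constants that depend only on $r$. Put
$$\phi(z):=\Phi(e^{z_1},\dots,e^{z_q},1).$$
For nonempty $I\subseteq\{1,\dots,q\}$, let
$$\gamma_I(z):=\log\sum_{i\in I}e^{z_i}-\log\Big(1+\sum_{i\notin I}e^{z_i}\Big),\qquad \gamma(z):=\min_I|\gamma_I(z)| .$$

**Lemma 4.1** The following properties hold:

1. $|\gamma(z)-\gamma(z')|\le2|z-z'|$, and $\phi(z)=\phi(z')$ if $\gamma(z)>2|z-z'|$.
2. If $\phi(z)\ne0$, then $\gamma(z)\le2e^{-|z|}$.
3. In any cube of side $\rho$, the set where $\gamma\le\delta$ has volume at most $C\delta\rho^{q-1}$.
4. $\phi$ is integrable, and $\kappa:=\int_{\mathbb R^q}\phi=(-\pi^2)^{q/2}$.

*Proof.* Each $\gamma_I$ has Lipschitz constant $2$, and the signs of the $\gamma_I$ determine all the terms in (1). This gives Property 1.

Let $t=(e^{z_1},\dots,e^{z_q},1)$. If $\Phi(t)\ne0$, then $\mathcal H(y.t)$ depends on every $y_i$, including the one with the smallest weight. So $|y.t|\le t_{\min}$ for some $y$. That is, the coordinates of $t$ split into two classes whose sums differ by at most $t_{\min}$. Both sums are then at least $t_{\max}/2$. Their logarithms differ by at most $2t_{\min}/t_{\max}\le2e^{-|z|}$, which is Property 2.

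Adding $u$ to each coordinate in $I$ adds exactly $u$ to $\gamma_I$. Integrating along lines in this direction gives Property 3.

By Properties 2 and 3, the part of $\{\phi\neq0\}$ in $l\le|z|<l+1$ has volume at most $Ce^{-l}(l+1)^{q-1}$. Since $|\phi|\le2^r$, it follows that $\phi$ is integrable.

To evaluate the integral, let
$$\lambda(u):=\int_1^2\big[\mathcal H(u+t)-\mathcal H(u-t)\big]\,dt .$$
This is a trapezoidal function with $\lambda(0)=1$. It can be written as $\lambda(u)=\int\hat\lambda(\omega)e^{i\omega u}d\omega$ with $\hat\lambda$ integrable. From (1),
$$\int_1^2\Phi(t_1,\dots,t_q,t)\,dt=\int\hat\lambda(\omega)\prod_{j=1}^q\big(2i\sin\omega t_j\big)\,d\omega .$$
Integrate both sides over $[1/T,T]^q$ against $\prod_j dt_j/t_j$, and let $T\to\infty$. The left side tends to $\kappa$, because $\Phi$ is invariant under scaling and $\phi$ is integrable.

On the right side, the integrals $\int_{1/T}^T\sin(\omega t)\,dt/t$ are uniformly bounded and tend to $(\pi/2)\operatorname{sgn}\omega$. Since $q$ is even, dominated convergence gives the limit $(i\pi)^q\lambda(0)=(-\pi^2)^{q/2}$. ∎

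The next lemma perturbs a lattice so that only boundedly many arms from each of a rapidly growing sequence of shells can meet at a point. For a positive integer $N$, put
$$h:=1/N,\qquad R_0:=N^{1/(2q)},\qquad R_{j+1}:=\exp\big(R_j/(16q)\big).$$
We take $N$ so large that $R_{j+1}\ge\max(16qR_j,N)$ for all $j\ge0$.

**Lemma 4.2** For every sufficiently large $N$ there are points $a_\nu\in h\nu+[0,h)^q$, $\nu\in\mathbb Z^q$, with the following property. For each $z\in\mathbb R^q$ and each $j\ge0$, at most $4q$ indices $\nu$ satisfy
$$R_j<|z+h\nu|\le R_{j+1}\qquad\text{and}\qquad\phi(z+a_\nu)\ne0 .$$

*Proof.* Let $\delta_j:=e^{-R_j}$ and $\rho_j:=\delta_j^{1/4}$. For large $N$,
$$\sum_{j\ge0}\rho_j<h,\qquad\sum_{i>j}\rho_i\le\delta_j .$$
Let $P_j$ be the least power of $2$ exceeding $4NR_{j+1}$. Then $P_j$ divides $P_{j+1}$, and
$$P_j^q\le(8R_{j+1}^2)^q=8^q\delta_j^{-1/8}.$$

We choose inductively vectors $\xi^j_\nu\in[0,\rho_j]^q$, depending only on $\nu$ modulo $P_j$, so that the points $a^j_\nu:=h\nu+\xi^0_\nu+\dots+\xi^j_\nu$ have this property:

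> $(*)$ For every $z$, at most $4q$ indices $\nu$ with $|z+h\nu|\le R_{j+1}$ satisfy $\gamma(z+a^j_\nu)\le8\delta_j$.

With the earlier stages fixed, choose the $\xi^j_\nu$ uniformly and independently for the different residue classes. By periodicity, it is enough to verify $(*)$ for $z\in[0,hP_j]^q$. Place a grid of spacing $\delta_j$ in this cube. It has at most
$$(8R_{j+1}/\delta_j+1)^q\le\delta_j^{-2q}$$
points. By Property 1, it suffices that at each grid point $z'$, at most $4q$ indices with $|z'+h\nu|\le2R_{j+1}$ satisfy $\gamma(z'+a^j_\nu)\le10\delta_j$.

For fixed $z'$, the indices with $|z'+h\nu|\le2R_{j+1}$ are pairwise incongruent modulo $P_j$. So there are at most $P_j^q$ of them, and the corresponding events are independent. By Property 3, each event has probability at most $C\delta_j/\rho_j=C\delta_j^{3/4}$. The probability that $4q+1$ of them occur is at most
$$\big(C\delta_j^{3/4-1/8}\big)^{4q+1}\le\delta_j^{\,2q+1/2}$$
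for large $N$, uniformly in $j$. Summed over the grid, this is less than $1$. Hence $(*)$ can be achieved.

Now let $a_\nu:=\lim_j a^j_\nu$. Suppose that $|z+h\nu|>R_j$ and $\phi(z+a_\nu)\ne0$. Property 2 gives
$$\gamma(z+a_\nu)\le2e^{1-R_j}\le6\delta_j .$$
Since $|a_\nu-a^j_\nu|\le\delta_j$, we get $\gamma(z+a^j_\nu)\le8\delta_j$, and $(*)$ applies. ∎

Now we prove Theorem 3. With $N$ to be chosen, let
$$f(s):=\frac{h^q}{\kappa}\sum_{|h\nu|\le L+R_0}\Phi\big(e^{a_{\nu,1}}s_1,\dots,e^{a_{\nu,q}}s_q,\,s_r\big).$$
Put $z_i:=\log|s_i/s_r|$, so that $|z|\le L$. By (2),
$$f(s)=\operatorname{sgn}(s_1\cdots s_r)\,\frac{h^q}{\kappa}\sum_{|h\nu|\le L+R_0}\phi(z+a_\nu). \tag{4}$$

Consider first the indices with $|z+h\nu|\le R_0$, all of which occur in (4). Their cubes $z+h\nu+[0,h)^q$ are disjoint. The union of these cubes contains $\{|u|\le R_0-1\}$ and lies in $\{|u|\le R_0+1\}$. On the cube with index $\nu$, Property 1 gives $\phi(u)=\phi(z+a_\nu)$ unless $\gamma(u)\le2h$. By Property 3,
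$$\Big|\,h^q\sum_{|z+h\nu|\le R_0}\phi(z+a_\nu)-\kappa\,\Big|\le ChR_0^{q-1}+\int_{|u|>R_0-1}|\phi(u)|\,du. \tag{5}$$
The right side tends to $0$ as $N\to\infty$, and involves neither $z$ nor $L$.

The other indices in (4) satisfy $R_0<|z+h\nu|\le2L+R_0$. Since $R_{j+2}\ge e^{R_j}$, we have $R_{2l}\ge L$ for $l=\log^*L$, and therefore $R_{2l+1}\ge2L+R_0$. By Lemma 4.2, these indices contribute at most
$$2^r\cdot4q\,(2\log^*L+1)\,h^q \tag{6}$$
to $h^q\sum|\phi(z+a_\nu)|$.

Both (5) and (6) are less than $\eta|\kappa|/2$ for a suitable $N$ with $N^q=O(\log^*L)$. This gives the required accuracy. The number of neurons is at most
$$2^r\big(2N(L+R_0)+1\big)^q=O(L^q\log^*L),$$
because $R_0\le N=O(L)$. This completes the proof of Theorem 3. ∎

*Proof of the upper bound in Theorem 2.* Take a multilinear polynomial $p$ of degree $d$ with $\max|p-g|<\varepsilon$. It suffices to approximate each monomial of $p(\operatorname{sgn}s_1,\dots,\operatorname{sgn}s_m)$ to a sufficiently small fixed accuracy.

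Monomials of degree at most $1$ are represented exactly. For a monomial of degree $j\ge2$, apply Theorem 3 with $L=\log n$ and $r=2\lfloor j/2\rfloor+1$, setting the last variable equal to $1$ when $j$ is even. The $s_i$ are linear in the inputs, so the result is again a net with one hidden layer. It has $O((\log n)^{2\lfloor d/2\rfloor}\log^*n)$ neurons. ∎

## 5 The Iterated Logarithm

In Theorem 1 the arms did no harm, since they all had the right sign. In Theorem 3 their overlaps had to be controlled. We show that for $r=3$ the resulting factor $\log^*L$ is unavoidable in any sum of copies of $\Phi$ whose coefficients have one sign.

When $r=3$, almost everywhere $\phi$ equals $-2$ times the indicator $\chi$ of
$$A:=\{(u,v):|e^u-1|<e^v<e^u+1\}.$$
By Lemma 4.1, this set has area $\pi^2/2$.

**Theorem 4** *For each $C_0\ge1$ there is a $c>0$ such that the following holds for large $L$. If $w_1,\dots,w_k>0$ and $p_1,\dots,p_k\in\mathbb R^2$ satisfy*
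$$1\le\sum_{i=1}^k w_i\,\chi(z-p_i)\le C_0$$
*almost everywhere on $[-L,L]^2$, then $k\ge cL^2\log^*L$.*

*Proof.* We may assume that $k\le L^3$, and that every translate $A+p_i$ meets the open square. The latter implies $w_i\le C_0$.

Integrate the lower inequality over $[-L/4,L/4]^2$. By the exponential decay found in the proof of Lemma 4.1, the terms with $|p_i|>L/2$ contribute $o(1)$ in total. So the remaining weights sum to at least $L^2/20$. Those below $w:=L^2/(40k)$ sum to at most $L^2/40$. Hence at least $L^2/(40C_0)$ indices have $|p_i|\le L/2$ and $w_i\ge w$.

Some vertical strip of width $1$ contains at least $\beta L$ of the corresponding points, where $\beta:=1/(80C_0)$. Write them as $p_i=(u_i,v_i)$ and order them by height, breaking ties arbitrarily. From the definition of $A$,
$$v\le v_i\ \text{ and }\ |u-u_i|<\tfrac12e^{v-v_i}\quad\Longrightarrow\quad(u,v)\in A+p_i. \tag{7}$$

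Put $T_0:=1$, and for $l\ge1$,
$$\omega_l:=2^{-l-2}e^{-T_{l-1}},\qquad H_l:=2^{l+3}/(\beta\omega_l),\qquad T_l:=T_{l-1}+H_l .$$
Let $D$ be the largest index with $T_D\le L$. Since $T_l\le\exp(C'T_{l-1})$ with $C'$ depending only on $C_0$, the number $D$ is at least a positive constant times $\log^*L$.

For $1\le l\le D$, cut the strip into boxes of width $\omega_l$ and height $H_l$. Let $\pi_l$ send each of our points to the next one in its box. This map is injective. It is undefined on at most one point per box, hence on at most
$$4L/(\omega_lH_l)=2^{-l-1}\beta L$$
points. These losses total less than $\beta L$. Therefore there are distinct indices $i_0,\dots,i_D$ with $i_l=\pi_l(i_{l-1})$ for all $l\geq1$.

For $v\in(v_{i_0}-1,v_{i_0})$ and every $l$, we have
$$0<v_{i_l}-v<T_l,\qquad|u_{i_D}-u_{i_l}|\le\sum_{l'>l}\omega_{l'}\le\tfrac14e^{-T_l}.$$
By (7), a nonempty open subset of the square lies in all $D+1$ translates. Thus $(D+1)w\le C_0$, that is, $k\ge L^2(D+1)/(40C_0)$. ∎

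With coefficients of both signs, arms may cancel, and this argument does not apply. We do not know whether the factor $\log^*n$ in Theorem 2 is necessary for some $g$ and $\varepsilon$.

## Bibliography

[1] B. DasGupta and G. Schnitger, *Analog versus discrete neural networks*, Neural Computation **8**, 1996, p. 805-818.

[2] P. Erdős, *On a lemma of Littlewood and Offord*, Bull. Amer. Math. Soc. **51**, 1945, p. 898-902.

[3] D.M. Kane and R. Williams, *Super-linear gate and super-quadratic wire lower bounds for depth-two and depth-three threshold circuits*, Proc. ACM Symp. Theory of Computing, 2016; arXiv:1511.07860.

[4] S. Khalife, H. Cheng, and A. Basu, *Neural networks with linear threshold activations: structure and algorithms*, arXiv:2111.08117.

[5] P. Koiran, *VC dimension in circuit complexity*, Proc. IEEE Conf. Computational Complexity, 1996.

[6] M. Krause and P. Pudlák, *On the computational power of depth-2 circuits with threshold and modulo gates*, Theoret. Comput. Sci. **174**, 1997, p. 137-156.

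[7] J. Li, D. Reichman, R. Williams, and T. Wu, *New gate, weight and wire complexity bounds for sigmoid neural networks*, arXiv:2611.21910, 2026.

[8] W. Maass, G. Schnitger, and E.D. Sontag, *On the computational power of sigmoid versus Boolean threshold circuits*, Proc. IEEE Symp. Foundations of Computer Science, 1991, p. 767-776.

[9] M. Minsky and S. Papert, *Perceptrons*, MIT Press, Cambridge, 1969.

[10] D.J. Newman, *Rational approximation to $|x|$*, Michigan Math. J. **11**, 1964, p. 11-14.

[11] M. Passare, *How to compute $\sum 1/n^2$ by solving triangles*, Amer. Math. Monthly **115**, 2008, p. 745-752.

[12] A.A. Sherstov, *The intersection of two halfspaces has high threshold degree*, SIAM J. Comput. **42**, 2013, p. 2329-2374.

[13] E.D. Sontag, *Capabilities and training of feedforward nets*, in Neural Networks: Theory and Applications, R.J. Mammone and Y.Y. Zeevi (Eds.), Academic Press, 1991.
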